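# Balanced Spanning Sets: A Gap-Free Nyström Scheme with $O((k/\varepsilon)^{4/3})$ Weighted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The double Nyström method compresses $s$ sampled points to the leading eigenvectors of their own $s\times s$ kernel matrix. Its original error bound requires an eigengap, and the known gap-free bounds for compression to rank $k$ decay no faster than $s^{-1/2}$. We improve this rate by selecting the points and giving them positive weights. For every kernel matrix $K$, a deterministic polynomial-time algorithm finds at most $s$ weighted points that serve all ranks $k\le c\sqrt s$, where $c$ is an absolute constant. When the small matrix is decomposed exactly, the reconstruction error is within a factor $1+O(ks^{-3/4})$ of optimal, and the excess Frobenius error is $O(k/s)\operatorname{tr}(K-K_k)$. For $\varepsilon\le k^{-1/2}$, this lowers the sample size for relative reconstruction error $\varepsilon$ from $O(k/\varepsilon^2)$ to $O((k/\varepsilon)^{4/3})$. The rate $ks^{-3/4}$ is optimal if the sample must also estimate the best normalized reconstruction error. Without that requirement, both rates are optimal up to logarithms when $k$ has order $\sqrt s$ and at most $s/k$ eigenvectors are kept.

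## 1. Introduction

Kernel principal component analysis, spectral clustering and manifold learning rely on the leading eigenvectors of a positive semi-definite kernel matrix $K=\Phi^\top\Phi\in\mathbb R^{n\times n}$. For large $n$, its best rank-$k$ approximation $K_k$ is too costly to compute.

The standard Nyström method (Williams & Seeger, 2001) samples $s$ points, decomposes their $s\times s$ kernel matrix, and extends $k$ eigenvectors to the whole data set in $O(ksn+s^3)$ time. Two lines of work on its accuracy are relevant here.

**Decomposing the Sample.** The one-shot method (Fowlkes et al., 2004) finds the best $k$ directions in the entire span of the sample, in $O(s^2n)$ time. Lim et al. (2015) first compress the sample, called a *spanning set*, to $\ell$ principal directions. This step is named CAPS. It reduces the leading cost to $O(\ell sn)$ and underlies their double Nyström method and its nested extension (Lim et al., 2018).

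Their main error bound (Lim et al., 2015, Thm 3) concerns samples $W=\Phi\tilde V_\ell$ with orthonormal $\tilde V_\ell$. If $\gamma_k=\lambda_k-\lambda_{k+1}>0$, the standard and one-shot methods satisfy

$$
\mathrm{NRE}\le \mathrm{NRE}^*_k+\sqrt{\frac{2\epsilon_2}{\gamma_k}},\qquad
\|K-\tilde K_k\|_F\le\|K-K_k\|_F+\sqrt{\frac{2\epsilon_2}{\gamma_k}}\operatorname{tr}K. \tag{1}
$$

Here NRE is the normalized reconstruction error, $\mathrm{NRE}_k^*$ is its optimum, and $\epsilon_2=\operatorname{tr}K_k-\operatorname{tr}(\tilde V_k^\top K\tilde V_k)$ for $k$ columns $\tilde V_k$ of $\tilde V_\ell$.

**Selecting the Sample.** For kernels with constant diagonal, random sampling gives the standard method an excess Frobenius error of $O((k/s)^{1/4})\operatorname{tr}K$ (Drineas & Mahoney, 2005; Kumar et al., 2012). A large eigengap improves this to $O(s^{-1/2})\operatorname{tr}K$ (Mahdavi et al., 2012). For relative reconstruction error $\varepsilon$, the best dimension-free bound we know of is $O(k/\varepsilon^2)$ weighted points (Cohen et al., 2015). Discrepancy and moment-matching methods give faster rates for related problems when the dimension is bounded or the spectrum decays (Karnin & Liberty, 2019; Hayakawa et al., 2022).

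Without compression, that is with $\ell=s$, only $O(k/\varepsilon)$ points are needed (Guruswami & Sinop, 2012; Wang et al., 2019). Those results place a good subspace somewhere in the span of the sample. CAPS needs the sample's *own leading eigenvectors* to be good, and this is the problem we study.

### 1.1. Our Contributions

We construct weighted spanning sets on which Eqn (1) can be replaced by explicit gap-free bounds that decay faster than $s^{-1/2}$.

#### 1.1.1. Sparsification with Exact Moments

In Sections 3 and 4, we select $s$ weighted points that match the covariance exactly on $O(\sqrt s)$ leading directions and approximately elsewhere. Their kernel matrix reproduces every eigenvalue of $K$ to within $O(s^{-3/4})\operatorname{tr}K$ (Thm 1).

#### 1.1.2. Faster Error Rates

In Section 5, we prove our main result (Thm 2). For $k\le c\sqrt s$, any $\ell\ge k$ and exact CAPS, the first bound in Eqn (1) becomes a *relative* error $O(ks^{-3/4})$. In the second, the square root becomes $O(k/s)$ and $\operatorname{tr}K$ becomes a tail sum of eigenvalues.

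#### 1.1.3. Lower Bounds

In Section 6, we show that no weighted spanning set estimates the spectrum or the optimal NRE at a better worst-case rate. We also show that both Nyström bounds are tight up to logarithms when $k\asymp\sqrt s$ and $\ell\le s/k$ (Thm 3).

## 2. Preliminaries

Let $\phi_1,\dots,\phi_n\in\mathbb R^d$ be the columns of $\Phi\neq0$, and put $\Sigma=\Phi\Phi^\top$. The eigenvalues of $K$ and $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros. Write $\tau_k=\sum_{j>k}\lambda_j$. For an orthogonal projector $R$ of rank at most $k$, define

$$
\mathrm{NRE}(R)=\frac{\|\Phi-R\Phi\|_F}{\|\Phi\|_F},\qquad
\epsilon_1(R)=\|\Phi-R\Phi\|_F^2-\tau_k .
$$

Thus $\mathrm{NRE}_k^*=\sqrt{\tau_k/\operatorname{tr}K}$. We write $\|\cdot\|$ for the spectral norm and $X_+$ for the positive part of a symmetric matrix. Running times assume exact arithmetic and exact eigendecompositions. If only $K$ is given, one may take $\Phi=K^{1/2}$. All proofs are in the supplementary material at the end.

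### 2.1. Weighted Spanning Sets and CAPS

**Definition 1** *A weighted spanning set of size at most $s$ is a nonzero vector $w\ge0$ with at most $s$ nonzero entries. Let $S$ have columns $\sqrt{w_i}\,\phi_i$ for $w_i>0$, and put $K_S=S^\top S$ and $A=SS^\top$.*

CAPS computes the $\ell$ leading eigenvectors $V_{S,\ell}$ of $K_S$ and sets $W=SV_{S,\ell}$. We take this decomposition to be exact, discard zero eigenvalues, and break ties arbitrarily. The projector $P_\ell$ onto $\operatorname{col}(W)$ is then the projector onto the $\ell$ leading eigenvectors of $A$.

### 2.2. The Standard and One-Shot Nyström Methods

Both methods return $\tilde K_k=\Phi^\top R\Phi$. The standard method takes $R=P_k$. The one-shot method takes the projector $R\preceq P_\ell$ of rank at most $k$ with least reconstruction error (Lim et al., 2015, Thm 1). Its output is the best rank-$k$ approximation of $\Phi^\top P_\ell\Phi$.

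The one-shot output depends only on $\operatorname{col}(W)$, and the standard output is its case $\ell=k$. Orthonormalizing the coefficients of $W$ therefore puts both in the setting of Eqn (1), with $\tilde V_\ell$ supported on $s$ rows.

**Remark 1** *For such sparse $\tilde V_\ell$, Eqn (1) gives no information on large data sets. If $K$ has unit diagonal, then $\operatorname{tr}(\tilde V_k^\top K\tilde V_k)\le s$. As soon as $\operatorname{tr}K_k\ge2s$, we get $2\epsilon_2\ge\operatorname{tr}K_k\ge\gamma_k$, so the square root is at least one. We will compare $A$ with $\Sigma$ instead of using $\epsilon_2$.*

## 3. Sparsification under Linear Constraints

Our first tool removes points while preserving linear statistics exactly. Its error depends on a trace rather than on the feature dimension.

**Lemma 1** *Let $z_1,\dots,z_m\in\mathbb R^d$ satisfy $\sum z_iz_i^\top\preceq I$ and $\sum\|z_i\|^2\le r$, where $0<r\le m$ and $m\ge16$. Let $\mathcal H\subseteq\mathbb R^m$ be a subspace of codimension at most $m/8$. In deterministic polynomial time one can find $x\in\mathcal H\cap[-1,1]^m$ with at least $m/4$ entries equal to $\pm1$ and*

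$$
\Big\|\sum_i x_iz_iz_i^\top\Big\|\le80\sqrt{r/m}.
$$

This is a trace-bounded form of matrix partial coloring (Reis & Rothvoss, 2020). Its proof adapts the deterministic walks of Pesenti & Vladu (2023) and Lau et al. (2025); the latter already allow linear constraints. The barrier comes from Batson et al. (2012), whose theorem was made dimension-free by Cohen et al. (2016). Repeating Lem 1 gives the form we need.

**Lemma 2** *Let $C_0=2500$. Suppose $\sum y_iy_i^\top\preceq I$ and $\sum\|y_i\|^2\le r$, where $r>0$. Fix $N$ linear functionals on $\mathbb R^n$ and an integer $s\ge\max\{16,\,8(N+1),\,C_0^2r\}$. In deterministic polynomial time one can find $w\ge0$ with at most $s$ nonzero entries such that each functional vanishes on $w-\mathbf 1$, and $E=\sum(w_i-1)y_iy_i^\top$ satisfies*

$$
\operatorname{tr}E=0,\qquad \|E\|\le C_0\sqrt{r/s}.
$$

## 4. Balanced Spanning Sets

Sampling error can reorder nearly equal eigenvalues, and this is most costly when they are large. Matching the leading block of $\Sigma$ exactly removes the first-order error in that block.

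### 4.1. Error Analysis based on Balance

**Definition 2** *Let $0<16\alpha\le\nu$. Let $\Pi_1$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $\nu$. Put $\Pi_2=I-\Pi_1$ and $D=\Sigma\Pi_1+\nu\Pi_2$. A weighted spanning set is $(\nu,\alpha)$-balanced if $\Delta=A-\Sigma$ satisfies*

$$
\operatorname{tr}\Delta=0,\qquad \Pi_1\Delta\Pi_1=0,\qquad \|D^{-1/2}\Delta D^{-1/2}\|\le\sqrt{\alpha/\nu}.
$$

The next three lemmas assume such a set and use the notation

$$
\eta=\sqrt{\alpha\nu},\qquad
\xi_k=\begin{cases}25\alpha,&\lambda_k\ge2\nu,\\ 5\eta,&\lambda_k<2\nu.\end{cases}
$$

Since $\alpha\le\eta/4$, we always have $\xi_k\le7\eta$.

**Lemma 3** *For every $j$, $|\lambda_j(A)-\lambda_j|\le6\eta$.*

The sketches of Cohen et al. (2015) preserve the cost of every rank-$k$ subspace to the same relative accuracy. We need high accuracy only near the optimum.

**Lemma 4** *Every rank-$k$ projector $R$ satisfies $|\operatorname{tr}(R\Delta)|\le\frac12\epsilon_1(R)+k\xi_k$.*

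**Lemma 5** *For every $\ell\ge k$, the standard and one-shot methods satisfy*

$$
\epsilon_1(R)\le4k\xi_k,\qquad \|K-\tilde K_k\|_F\le\|K-K_k\|_F+4k\xi_k.
$$

*If $\lambda_k<2\nu$, then also $\|K-\tilde K_k\|_F^2\le\|K-K_k\|_F^2+280k\nu\eta$.*

### 4.2. Constructing a Balanced Spanning Set

Lem 2 permits a number of constraints proportional to $s$. This is enough to match a block whose dimension is proportional to $\sqrt s$. Fix $c=1/(7C_0)$.

> **Algorithm 1** Balanced Spanning Set
>
> **Input:** $K$ and an integer $s$ with $p=\lfloor c\sqrt s\rfloor\ge1$
>
> **Output:** A weighted spanning set of size at most $s$
>
> 1. If $\tau_p=0$, use Carathéodory elimination to return at most $p(p+1)/2$ weighted points with $A=\Sigma$.
> 2. Otherwise set $\alpha=3C_0^2\tau_p/s$ and $\nu=\lambda_{2p}+16\alpha$. Form $\Pi_1$ and $D$ as in Def 2.
> 3. Apply Lem 2 to $y_i=D^{-1/2}\phi_i$ with $r=3\tau_p/\nu$, preserving the matrix $\sum_iw_i\Pi_1\phi_i\phi_i^\top\Pi_1$.

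**Proposition 1** *If $\tau_p>0$, Alg 1 returns a $(\nu,\alpha)$-balanced set, and $\nu\le2\tau_p/p$.*

**Theorem 1** *There is an absolute constant $C$ with the following property. For every $K$ and every $s$ with $p=\lfloor c\sqrt s\rfloor\ge1$, Alg 1 runs in deterministic polynomial time and gives $\operatorname{tr}K_S=\operatorname{tr}K$ and*

$$
|\lambda_j(K_S)-\lambda_j|\le Cs^{-3/4}\tau_p\quad\text{for all }j. \tag{2}
$$

*Moreover, for every $k$ and every rank-$k$ projector $R$,*

$$
\Big|\,\|S-RS\|_F^2-\|\Phi-R\Phi\|_F^2\,\Big|\le\tfrac12\epsilon_1(R)+Cks^{-3/4}\tau_p. \tag{3}
$$

## 5. The Balanced Nyström Method

The method runs Alg 1, then CAPS, then either the standard or the one-shot method. The spanning set does not depend on $k$ or $\ell$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $K$ be any nonzero positive semi-definite matrix, let $p=\lfloor c\sqrt s\rfloor\ge1$, and apply exact CAPS to the weighted spanning set of Alg 1. For all $1\le k\le p$ and $\ell\ge k$, both methods satisfy $\epsilon_1(R)\le Cks^{-3/4}\tau_p$ and*

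$$
\mathrm{NRE}(R)\le\Big(1+\frac{Ck}{s^{3/4}}\Big)\mathrm{NRE}_k^*, \tag{4}
$$

$$
\|K-\tilde K_k\|_F\le\|K-K_k\|_F+\frac{Ck}{s}\operatorname{tr}(K-K_p). \tag{5}
$$

*If $\lambda_k\ge4\lambda_{2p}$, the exponent $3/4$ may be replaced by $1$.*

Tbl 1 compares these rates with earlier ones. Note that $\tau_p\le\tau_k\le\operatorname{tr}K$.

*Table 1. Excess errors of the standard rank-$k$ method, up to constants.*

| Result | Conditions | $\epsilon_1$ | Frobenius norm |
|---|---|---|---|
| Drineas & Mahoney (2005) | random sample, constant diagonal | | $(k/s)^{1/4}\operatorname{tr}K$ |
| Mahdavi et al. (2012) | uniform sample, unit diagonal, $\gamma_k=\Omega(n)$ | | $s^{-1/2}\operatorname{tr}K$ |
| Cohen et al. (2015) | selected weighted points | $(k/s)^{1/2}\tau_k$ | |
| Thm 2 | selected weighted points, $k\le p$ | $ks^{-3/4}\tau_p$ | $(k/s)\tau_p$ |

Alg 1 reads all of $K$. For the reconstruction guarantee, a preliminary round of leverage score sampling avoids this.

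**Corollary 1** *Let $0<\varepsilon\le k^{-1/2}$. There is a weighted spanning set of size $s=O((k/\varepsilon)^{4/3})$ on which both methods give $\mathrm{NRE}(R)\le(1+\varepsilon)\mathrm{NRE}_k^*$. The optimal rank-$k$ NRE of $S$ itself is within a factor $1\pm\varepsilon$ of $\mathrm{NRE}_k^*$.*

*With probability at least $0.9$, a standard Nyström approximation meeting the first guarantee can be computed from $O(ns+nk\log(2k))+\operatorname{poly}(k/\varepsilon)$ kernel entries in time $O(nsk+nk^2\log^2(2k))+\operatorname{poly}(k/\varepsilon)$.*

**Remark 2** *The reconstruction bound tolerates an approximate decomposition. If a rank-$k$ projector $R$ minimizes $\|S-RS\|_F^2$ to within $\delta$, then Eqn (3), applied to $R$ and to the true optimum, gives $\epsilon_1(R)\le2\delta+4Cks^{-3/4}\tau_p$.*

## 6. Lower Bounds

The lower bounds hold for every choice of points and weights, including choices made with full knowledge of $K$. They use isotropic data for which every sparse reweighting has a spread-out spectrum.

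**Lemma 6** *There are constants $c_1\in(0,1/4]$ and $q_0$ with the following property. For each integer $q\ge q_0$, there are $2q(q+1)$ vectors $b_i\in\mathbb R^{4q}$ of equal length with $\sum b_ib_i^\top=I$. Let $q\le s\le q^2/8$ and $\zeta=\sqrt{q/s}/24$. For every $\theta>0$ and every $w\ge0$ with at most $s$ nonzero entries, at least $c_1q$ eigenvalues of $B_w=\sum w_ib_ib_i^\top$ lie at distance at least $\zeta\theta$ from $\theta$.*

**Theorem 3** *There are absolute constants $c'>0$ and $s_0$ such that the following hold for $s\ge s_0$.*

*(a) There is a matrix $K$ with constant diagonal for which every weighted spanning set of size at most $s$ satisfies*

$$
\max_j|\lambda_j(K_S)-\lambda_j|\ge c's^{-3/4}\operatorname{tr}K
$$

*and, for all $1\le k\le\sqrt s$,*

$$
\frac{\sum_{j>k}\lambda_j(K_S)}{\operatorname{tr}K_S}\le\big(1-c'ks^{-3/4}\big)\frac{\tau_k}{\operatorname{tr}K}.
$$

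*(b) If $\log^2s\le k\le\sqrt s$ and $k\le\ell\le s/k$, there is a matrix $K$ for which both methods, on every weighted spanning set of size at most $s$, satisfy*

$$
\epsilon_1(R)\ge\frac{c'k^{3/2}}{s\sqrt{\log s}}\operatorname{tr}K,\qquad
\|K-\tilde K_k\|_F-\|K-K_k\|_F\ge\frac{c'k^2}{s^{3/2}\log s}\operatorname{tr}K.
$$

Part (a) shows that Eqn (2) is sharp. It also shows that the two guarantees in the first paragraph of Cor 1 together require $\Theta((k/\varepsilon)^{4/3})$ points whenever $\varepsilon\sqrt k$ is below an absolute constant. At $k=p$, part (b) matches Eqns (4) and (5) up to logarithms. Hence neither exponent of $s$ in Thm 2 can be increased.

## 7. Conclusion

Weighted spanning sets that match a leading covariance block exactly give CAPS gap-free error rates $ks^{-3/4}$ and $k/s$ for $k\le c\sqrt s$. These results are theoretical: our constants are large, and we report no experiments. When $k$ is much smaller than $\sqrt s$ and only the subspace must be accurate, our upper and lower bounds do not meet, and the optimal rate remains open.

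---

# Supplementary Material

## A. Proofs for Section 3

### Proof of Lemma 1

Set $\rho=40\sqrt{r/m}$ and $a=12r/\rho$. Define the $2d\times2d$ block-diagonal matrices

$$
Z_i=\operatorname{diag}(z_iz_i^\top,-z_iz_i^\top),\qquad M=\sum_i|Z_i|,\qquad
B(x)=\rho I+\frac\rho m\|x\|^2M-\sum_ix_iZ_i .
$$

Then $M\preceq I$ and $\operatorname{tr}M\le2r$. Starting at $x=0$, we move within $\mathcal H\cap[-1,1]^m$ while maintaining

$$
B(x)\succ0,\qquad \operatorname{tr}B(x)^{-1}\le2d/\rho. \tag{6}
$$

Positivity gives $\|\sum x_iz_iz_i^\top\|\le2\rho$, which is the required bound. Suppose that Eqn (6) holds and fewer than $m/4$ entries of $x$ equal $\pm1$. Write $B=B(x)$ and $G=B^{-1}$.

*A bound on the inverse.* Since $\operatorname{tr}Z_i=0$, we have $\operatorname{tr}B\le2d\rho+2r\rho$. Summing over the eigenvalues $b$ of $B$ gives

$$
\sum_b\frac{(b-\rho)^2}{b\rho^2}=\operatorname{tr}G-\frac{4d}\rho+\frac{\operatorname{tr}B}{\rho^2}\le\frac{2r}\rho .
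$$

Every $b>0$ satisfies $1/b\le2/\rho+4(b-\rho)^2/(b\rho^2)$, as one sees by treating $b\ge\rho/2$ and $b<\rho/2$ separately. Hence

$$
\operatorname{tr}(GM)\le4r/\rho+8r/\rho=a.
$$

*Choosing a direction.* Call $i$ available if $|x_i|<1$ and $\operatorname{tr}(G|Z_i|)\le4a/m$. At least $m/2$ indices are available. Consider the vectors $v\in\mathcal H$ supported on these indices with $v\perp x$ and $\operatorname{tr}(G^2V)=0$, where $V=\sum v_iZ_i$. They form a subspace of dimension at least $m/2-m/8-2\ge m/4$.

Put $g=\operatorname{tr}(G^2M)$. The quadratic form $\psi(v)=\|G^{1/2}VG\|_F^2$ is positive semi-definite. Because $G$ is block diagonal and each block of $Z_i$ has rank at most one,

$$
\psi(e_i)\le\operatorname{tr}(G|Z_i|)\operatorname{tr}(G^2|Z_i|).
$$

The trace of $\psi$ on the available coordinates is therefore at most $4ag/m$. Our subspace thus contains a unit vector $v$ with $\psi(v)\le16ag/m^2$.

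*Taking a step.* Let $t>0$ be the largest number at most $1/m$ for which $x+tv\in[-1,1]^m$. Then $B(x+tv)=B-E$ with $E=tV-(\rho t^2/m)M$. Since $\pm V\preceq M$ and $a\le0.3m$,

$$
\|G^{1/2}EG^{1/2}\|\le ta+\frac{\rho t^2a}m\le0.3+\frac{12}{m^2}<\frac12 .
$$

So $B-E\succ0$. We now use $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$, together with $\|G^{1/2}MG\|_F^2\le ag$. This gives

$$
\begin{aligned}
\operatorname{tr}(B-E)^{-1}-\operatorname{tr}G
&\le\operatorname{tr}(G^2E)+2\|G^{1/2}EG\|_F^2\\
&\le\frac{\rho t^2g}m\Big(-1+\frac{64a}{\rho m}+\frac{4\rho at^2}m\Big)\le0,
\end{aligned}
$$

because the last two terms in parentheses are at most $0.48$ and $48/256$. Eqn (6) is preserved.

Each step either fixes a new coordinate at $\pm1$ or increases $\|x\|^2$ by $m^{-2}$. The walk therefore ends within $m^3+m$ steps. ∎

### Proof of Lemma 2

Start with $w=\mathbf1$, and add $w\mapsto\sum w_i\|y_i\|^2$ to the list of functionals. While the support has size $m>s$, apply Lem 1 to the vectors $z_i=\sqrt{w_i/2}\,y_i$ on the support. Take $\mathcal H$ to consist of the $x$ for which all $N+1$ functionals vanish on $(w_ix_i)_i$.

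After replacing $x$ by $-x$ if necessary, at least $m/8$ entries equal $-1$. Replace $w_i$ by $w_i(1+x_i)$. This keeps the weights nonnegative, preserves the functionals, and leaves at most $7m/8$ points. It changes $\sum w_iy_iy_i^\top$ by at most $160\sqrt{r/m}$ in norm.

The accumulated change after any number of rounds is at most

$$
\frac{160\sqrt{r/s}}{1-\sqrt{7/8}}\le C_0\sqrt{r/s}\le1.
$$

By induction, $\sum w_iy_iy_i^\top\preceq2I$ in every round, which justifies each use of Lem 1. ∎

## B. Proofs for Section 4

Put $\sigma=\sqrt{\alpha/\nu}\le1/4$ and $\Sigma_1=\Sigma\Pi_1$, so that $\eta=\sigma\nu$. Let $E=D^{-1/2}\Delta D^{-1/2}$, $\Gamma=\sqrt\nu\,\Pi_2E\Pi_1$ and $\Delta_2=\nu\,\Pi_2E\Pi_2$. Def 2 gives

$$
\Delta=\Gamma\Sigma_1^{1/2}+\Sigma_1^{1/2}\Gamma^\top+\Delta_2,\qquad
\|\Gamma\|^2\le\alpha,\qquad\|\Delta_2\|\le\eta. \tag{7}
$$

Completing the square shows that, for every $t>0$,

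$$
\pm\Delta\preceq t\Sigma_1+(\alpha/t+\eta)\Pi_2. \tag{8}
$$

In particular, $t=\sigma$ gives

$$
\pm\Delta\preceq\sigma\Sigma+2\eta I. \tag{9}
$$

### Proof of Lemma 3

If $\lambda_j\le4\nu$, Eqn (9) gives $|\lambda_j(A)-\lambda_j|\le\sigma\lambda_j+2\eta\le6\eta$.

If $\lambda_j>4\nu$, then $\lambda_j(A)\ge\lambda_j$ by interlacing, since $\Pi_1A\Pi_1=\Sigma_1$. Take $t=2\alpha/\lambda_j$ in Eqn (8). As $\nu+\lambda_j/2+\eta\le\lambda_j$, we get $A\preceq(1+t)\Sigma_1+\lambda_j\Pi_2$. Hence $\lambda_j(A)\le(1+t)\lambda_j=\lambda_j+2\alpha$. ∎

### Proof of Lemma 4

Write $e=\epsilon_1(R)$. Expanding both traces verifies the following identity, which appears in Reiss & Wahl (2020):

$$
e=\operatorname{tr}\big((I-R)(\Sigma-\lambda_kI)_+\big)+\operatorname{tr}\big(R(\lambda_kI-\Sigma)_+\big). \tag{10}
$$

Both terms are nonnegative. Set

$$
\beta=\max\{\lambda_k,\nu\},\qquad F_1=(\Sigma-\beta I)_+^{1/2},\qquad F_2=\Sigma_1^{1/2}-F_1,\qquad u=\operatorname{tr}(R\Pi_2).
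$$

Then $F_1$ has rank at most $k$, $F_1\Gamma=0$, and $\|F_2\|\le\sqrt\beta$. Eqn (10) gives $\|F_1(I-R)\|_F^2\le e$.

If $X$ has rank at most $k$, then $|\operatorname{tr}(XY)|\le\sqrt k\,\|X\|_F\|Y\|$. Therefore

$$
|\operatorname{tr}(R\Gamma F_1)|=|\operatorname{tr}(F_1(I-R)\Gamma)|\le\sqrt{k\alpha e},
$$

$$
|\operatorname{tr}(R\Gamma F_2)|=|\operatorname{tr}(R\Pi_2\Gamma F_2)|\le\sqrt{k\alpha\beta u}.
$$

By Eqn (7),

$$
|\operatorname{tr}(R\Delta)|\le2\sqrt{k\alpha e}+2\sqrt{k\alpha\beta u}+\eta u. \tag{11}
$$

If $\lambda_k\ge2\nu$, Eqn (10) gives $u\le e/(\lambda_k-\nu)\le2e/\lambda_k\le e/\nu$. The right side of Eqn (11) is then at most $5\sqrt{k\alpha e}+e/4\le e/2+25k\alpha$.

If $\lambda_k<2\nu$, use $u\le k$ and $\beta\le2\nu$. The right side is then at most $e/2+2k\alpha+(2\sqrt2+1)k\eta\le e/2+5k\eta$. ∎

### Proof of Lemma 5

If $A$ has rank below $\ell$, append zero rows to $\Phi$ and complete the projectors with the new coordinate directions. This changes neither the outputs nor the balance conditions. We may therefore assume that $P_k$ and $R$ have rank $k$.

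Let $R^*$ be an optimal rank-$k$ projector for $\Sigma$. Since $P_k$ maximizes $\operatorname{tr}(PA)$ over rank-$k$ projectors, Lem 4 gives

$$
\epsilon_1(P_k)=\operatorname{tr}((R^*-P_k)\Sigma)\le\operatorname{tr}((P_k-R^*)\Delta)\le\tfrac12\epsilon_1(P_k)+2k\xi_k.
$$

Thus $\epsilon_1(P_k)\le4k\xi_k$. The one-shot error is no larger, because $P_k\preceq P_\ell$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K-\tilde K_k\succeq0$. Weyl's inequality gives $\mu_j\ge\lambda_{k+j}$, and $\sum_j(\mu_j-\lambda_{k+j})=\epsilon_1(R)$. Consequently

$$
\|K-\tilde K_k\|_F\le\|K-K_k\|_F+\epsilon_1(R),\qquad
\|K-\tilde K_k\|_F^2\le\|K-K_k\|_F^2+2\mu_1\epsilon_1(R).
$$

It remains to bound $\mu_1$ when $\lambda_k<2\nu$. Eqn (9) gives $\lambda_{k+1}(A)\le3\nu$, and then

$$
\|K-\Phi^\top P_k\Phi\|=\|(I-P_k)\Sigma(I-P_k)\|\le\frac{3\nu+2\eta}{1-\sigma}\le5\nu.
$$

For the one-shot method, $\mu_1\le\|K-\Phi^\top P_\ell\Phi\|+\lambda_{k+1}\le7\nu$. In both cases, $2\mu_1\epsilon_1(R)\le14\nu\cdot20k\eta$. ∎

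### Proof of Proposition 1

We have $p\lambda_{2p}\le\tau_p$. Since $s\ge49C_0^2p^2$, also $16p\alpha\le\tau_p$. Thus $p\nu\le2\tau_p$.

The matrix $\sum y_iy_i^\top$ has eigenvalues $\min\{\lambda_j/\nu,1\}$. Its norm is at most one, and its trace is at most $p+\tau_p/\nu\le r$. The rank of $\Pi_1$ is at most $2p-1$, so step 3 uses $N\le p(2p-1)$ functionals. Hence $\max\{16,8(N+1)\}\le16p^2\le s$. Finally,

$$
C_0\sqrt{r/s}=\sqrt{\alpha/\nu}\le1/4.
$$

Lem 2 therefore applies, with $E=D^{-1/2}\Delta D^{-1/2}$. It gives the norm bound in Def 2 and $\Pi_1\Delta\Pi_1=0$. The latter implies $\operatorname{tr}\Delta=\nu\operatorname{tr}E=0$. ∎

### Proof of Theorem 1

If $\tau_p=0$, the matrices $\phi_i\phi_i^\top$ lie in a space of dimension at most $p(p+1)/2$. Step 1 then gives $A=\Sigma$, and all errors vanish.

Otherwise, Proposition 1 and $p\ge c\sqrt s/2$ give

$$
\eta\le\sqrt{2\alpha\tau_p/p}=O(s^{-3/4}\tau_p). \tag{12}
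$$

The matrices $A$ and $K_S$ have the same nonzero eigenvalues, so Lem 3 proves Eqn (2). Since $\operatorname{tr}\Delta=0$, the traces of $K_S$ and $K$ agree, and the left side of Eqn (3) equals $|\operatorname{tr}(R\Delta)|$. Lem 4 completes the proof. ∎

## C. Proofs for Section 5

### Proof of Theorem 2

If $\tau_p=0$, then $A=\Sigma$ and both methods are optimal. Assume $\tau_p>0$. Lem 5 and Eqn (12) give $\epsilon_1(R)\le28k\eta=O(ks^{-3/4}\tau_p)$. Eqn (4) follows because $\mathrm{NRE}(R)^2=(\tau_k+\epsilon_1(R))/\operatorname{tr}K$ and $\tau_p\le\tau_k$.

Suppose that $\lambda_k\ge2\nu$ or $\lambda_{2p}\le16\alpha$. In the second case $\eta\le6\alpha$, so in either case $\xi_k\le30\alpha$. Lem 5 then bounds both excess errors by $O(k\tau_p/s)$.

In the remaining case, $\nu<2\lambda_{2p}$ and $\lambda_k<2\nu<4\lambda_{2p}$. This case cannot occur when $\lambda_k\ge4\lambda_{2p}$, which proves the last assertion of the theorem.

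To finish Eqn (5), put $T=\|K-K_k\|_F$. Since $k\le p$, we have $T\ge\sqrt p\,\lambda_{2p}$, and so $\nu\le2T/\sqrt p$. Lem 5 and Eqn (12) now give

$$
\|K-\tilde K_k\|_F^2\le T^2+560\,kT\frac{\sqrt{2\alpha\tau_p}}p
\le\Big(T+280\,k\frac{\sqrt{2\alpha\tau_p}}p\Big)^2.
$$

Finally, $\sqrt{2\alpha\tau_p}/p=O(\tau_p/s)$. ∎

### Proof of Corollary 1

Take $s=\lceil C'(k/\varepsilon)^{4/3}\rceil$ with $C'$ large. The assumption $\varepsilon\le k^{-1/2}$ gives $s\ge C'k^2$, so $p\ge k$. Thm 2 proves the first guarantee. Equality of traces and Eqn (2) give

$$
\Big|\sum_{j>k}\lambda_j(K_S)-\tau_k\Big|\le Cks^{-3/4}\tau_k,
$$

which proves the second.

For the running time we use two published results, each with failure probability $0.05$.

1. Constant-factor overestimates of the rank-$k$ ridge leverage scores of $\Phi$ can be computed from $O(nk\log(2k))$ entries of $K$ in $O(nk^2\log^2(2k))$ time (Musco & Musco, 2017; Musco & Woodruff, 2017).
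2. Sampling $O(k\delta^{-2}\log(2k))$ rescaled columns by these scores gives a matrix $\Phi'$ with $\|\Phi'-R\Phi'\|_F^2=(1\pm\delta)\|\Phi-R\Phi\|_F^2$ for every rank-$k$ projector $R$ (Cohen et al., 2017).

Take $\delta=\varepsilon/10$ and apply Alg 1 to $\Phi'$, at cost $\operatorname{poly}(k/\varepsilon)$. The result is a weighted spanning set of $\Phi$. For large $C'$, Thm 2 shows that its projector $P_k$, completed as in Lem 5 if needed, satisfies

$$
\|\Phi-P_k\Phi\|_F^2\le\frac{(1+\delta)^2}{1-\delta}\tau_k\le(1+\varepsilon)\tau_k.
$$

Forming the standard approximation in factored form takes $ns$ further entries and $O(nsk+s^3)$ time. ∎

## D. Proofs for Section 6

We use two standard facts.

**Concentration** (Meckes, 2019, Ch. 5). There are absolute constants $C_2,c_2>0$ such that the following holds. If $f\ge0$ is 1-Lipschitz in the Frobenius norm on $SO(N)$, then under Haar measure

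$$
\Pr\big(|f-(\mathbb Ef^2)^{1/2}|\ge t\big)\le C_2e^{-c_2Nt^2}. \tag{13}
$$

The usual statement is centered at the mean. This form follows because the variance is $O(1/N)$.

**Sign patterns** (Warren, 1968; Pollack & Roy, 1993). A family of $M\ge s$ real polynomials of degree at most $N$ in $s$ variables has at most $(C_3NM/s)^s$ sign patterns in $\{-,0,+\}^M$, where $C_3$ is absolute.

### Proof of Lemma 6

*A family of subspaces.* Choose $q$ independent, uniformly random $q$-dimensional subspaces of $\mathbb R^{2q}$. Together with their orthogonal complements, they form a list $\mathcal E_1,\dots,\mathcal E_{2q}$. Put $h=\lfloor c_1q\rfloor$. We claim that the following holds with positive probability.

> (∗) For every $h$-dimensional subspace $L$, at least $q$ of the $\mathcal E_i$ have all their unit vectors at distance at least $1/4$ from $L$.

Fix $L$, and let $\Pi$ project onto one of the random subspaces. By Eqn (13), a fixed unit vector $y$ satisfies $|y^\top\Pi y-1/2|\le1/8$ except with probability $e^{-\Omega(q)}$. Apply this to a $1/4$-net of the unit sphere of $L$, of size at most $9^h$. For small $c_1$ and large $q$, we obtain $1/4\le y^\top\Pi y\le3/4$ for all unit $y\in L$, except with probability $e^{-c_3q}$, where $c_3>0$ is absolute.

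On this event, every unit vector in the subspace or in its complement has distance at least $1/2$ from $L$. By independence, the event fails for at least $q/2$ of the pairs with probability at most $2^qe^{-c_3q^2/2}$.

The orthonormal $2q\times h$ matrices have a $1/8$-net in spectral norm of size at most $17^{2qh}$. The corresponding projectors form a $1/4$-net of all rank-$h$ projectors. A union bound proves (∗) when $c_1$ is small and $q$ is large. Fix such a family.

*The vectors.* In each $\mathcal E_i$, take the unit vertices $g_{i0},\dots,g_{iq}$ of a regular simplex. They sum to zero and have pairwise inner products $-1/q$. The sum of their outer products is $(q+1)/q$ times the projector onto $\mathcal E_i$. Set

$$
b_{it}=\frac{(e_i,\,g_{it})}{\sqrt{q+1}}\in\mathbb R^{2q}\oplus\mathbb R^{2q}.
$$

These vectors have equal length. Since the $2q$ projectors sum to $qI$, we have $\sum b_{it}b_{it}^\top=I$.

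*Sparse weightings.* Absorb the factor $1/(q+1)$ into the weights. The upper left block of $B_w$ is then $\operatorname{diag}(W_i)$, where $W_i=\sum_tw_{it}$. Its upper right block has rows $m_i=\sum_tw_{it}g_{it}\in\mathcal E_i$.

Suppose the conclusion fails. Then the $(h+1)$-st singular value of $B_w-\theta I$, and of each of its blocks, is less than $\zeta\theta$. This has two consequences. First, $W_i\ge\theta/2$ for all but $h\le q/4$ indices. Second, every $m_i$ lies within $\zeta\theta$ of one $h$-dimensional subspace $L$.

At most $q/4$ groups contain more than $4s/q$ selected points. By (∗), some index $i$ therefore has the distance property for $L$, has $W_i\ge\theta/2$, and has $n_i\le4s/q\le q/2$ selected points. For this index,

$$
\|m_i\|^2\ge\sum_tw_{it}^2-\frac{W_i^2}q\ge W_i^2\Big(\frac1{n_i}-\frac1q\Big)\ge\frac{\theta^2q}{32s}.
$$

The distance from $m_i$ to $L$ is at least $\|m_i\|/4>\zeta\theta$, which is a contradiction. ∎

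### Proof of Theorem 3(a)

Take $q=\lceil\sqrt{8s}\rceil$ and $\phi_i=b_i$. Then $\Sigma=I_{4q}$, $A=B_w$ and $\operatorname{tr}K=4q$. Lem 6 with $\theta=1$ gives an eigenvalue error of at least $\zeta$. Since $\zeta/q\asymp s^{-3/4}$, the first claim follows.

The second claim is invariant under scaling $w$, so assume $\operatorname{tr}A=4q$. The sequence $f(j)=\sum_{i\le j}(\lambda_i(A)-1)$ is concave and vanishes at $0$ and $4q$. Its maximum is

$$
\frac12\sum_{i\le4q}|\lambda_i(A)-1|\ge\frac{c_1q\zeta}2.
$$

For $k\le2q$, concavity gives $f(k)\ge\frac k{4q}\max f\ge c_1k\zeta/8$. Therefore

$$
\sum_{j>k}\lambda_j(A)=\tau_k-f(k)\le\Big(1-\frac{c_1k\zeta}{32q}\Big)\tau_k .
$$

This proves the second claim. ∎

### Proof of Theorem 3(b)

Take $q=\lceil C_4s\log s/k\rceil$, where the absolute constant $C_4$ is chosen below. For large $s_0$, the assumptions give $q_0\le q\le s\le q^2/8$ and $\ell\le c_1q/2$. Use the vectors of Lem 6, and set

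$$
N=4q,\qquad \kappa=\sqrt{c_1}/8,\qquad \delta=\kappa\zeta/24.
$$

*Covering all weightings.* Let $G_w=(I+B_w)^{-1}$. Fix a set of $s$ indices containing the support of $w$. Each entry of $G_w$ lies in $[-1,1]$ and is a ratio of polynomials of degree at most $N$ in the $s$ weights, with positive denominator.

Compare each entry with every multiple of $\delta/N$ in $[-1,1]$. These comparisons are determined by the signs of $s^{O(1)}$ polynomials. Two weightings with the same sign pattern give matrices whose entries differ by at most $\delta/N$, and whose spectral distance is therefore at most $\delta$.

There are at most $(4s^2)^s$ index sets. The sign-pattern bound thus gives a $\delta$-net $\mathcal G$ of all the $G_w$ with $|\mathcal G|\le e^{O(s\log s)}$. The implied constant does not depend on $C_4$, because $1\le q\le s$.

*Choosing the principal subspace.* For $G\in\mathcal G$, let $J_G$ project onto its $\lceil c_1q/2\rceil$ leading eigenvectors. A uniformly random rank-$k$ projector $\Pi$ satisfies $\mathbb E\|J_G\Pi\|_F^2\ge c_1k/8$. By Eqn (13), the inequality

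$$
\|J_G\Pi\|_F\ge2\kappa\sqrt k \tag{14}
$$

fails with probability at most $C_2e^{-\Omega(kq)}$. Since $kq\ge C_4s\log s$, a large $C_4$ ensures that some $\Pi$ satisfies Eqn (14) for every $G\in\mathcal G$. Fix this $\Pi$, and define

$$
\Sigma=I+\delta\Pi,\qquad \phi_i=\Sigma^{1/2}b_i.
$$

*Every spanning set misses part of $\Pi$.* For any weighted spanning set, $A=\Sigma^{1/2}B_w\Sigma^{1/2}$. Rescale $w$ so that the smallest eigenvalue retained by CAPS is $1$. This does not change the output.

Since $\lambda_j(B_w)\le\lambda_j(A)$, at most $\ell$ eigenvalues of $B_w$ exceed $1$. By Lem 6, at least $c_1q/2$ of them are at most $1-\zeta$. The corresponding eigenvalues of $G_w$ are at least $1/2+\zeta/4$. Choose $G\in\mathcal G$ within $\delta$ of $G_w$. Its eigenvalues on the range of $J_G$ are at least $1/2+\zeta/8$.

Now let

$$
H=(I+A)^{-1}=\Sigma^{-1/2}(\Sigma^{-1}+B_w)^{-1}\Sigma^{-1/2}.
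$$

We have $G_w\preceq(\Sigma^{-1}+B_w)^{-1}\preceq(1+\delta)G_w$ and $\|I-\Sigma^{-1/2}\|\le\delta/2$. Hence $\|H-G_w\|\le2\delta$ and $\|H-G\|\le3\delta$. The projector $P_\ell$ commutes with $H$, and $\|HP_\ell\|\le1/2$. It follows that

$$
3\delta\ge\|J_G(G-H)P_\ell\|=\|GJ_GP_\ell-J_GP_\ell H\|\ge\frac\zeta8\|J_GP_\ell\|.
$$

Thus $\|J_GP_\ell\|\le\kappa$, and Eqn (14) gives

$$
\|(I-P_\ell)\Pi\|_F\ge\|J_G\Pi\|_F-\|J_GP_\ell\Pi\|_F\ge\kappa\sqrt k .
$$

*The two errors.* Both methods use a projector $R\preceq P_\ell$ of rank at most $k$. Therefore

$$
\epsilon_1(R)\ge\delta\big(k-\operatorname{tr}(R\Pi)\big)\ge\delta\|(I-P_\ell)\Pi\|_F^2\ge\delta\kappa^2k.
$$

Since $\operatorname{tr}K\le5q$ and $\delta\asymp\sqrt{q/s}$, this is $\Omega(k/\sqrt{qs})\operatorname{tr}K$.

Every nonzero eigenvalue of $K-\tilde K_k$ is at least $1$, because $\Sigma\succeq I$. Also $\|K-K_k\|_F^2=\tau_k$. Hence

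$$
\|K-\tilde K_k\|_F^2\ge\operatorname{tr}(K-\tilde K_k)=\|K-K_k\|_F^2+\epsilon_1(R).
$$

Both Frobenius norms are at most $\|K\|_F\le4\sqrt q$. Their difference is therefore at least $\epsilon_1(R)/(8\sqrt q)$, which is $\Omega(k/(q\sqrt s))\operatorname{tr}K$. Substituting $q\asymp s\log s/k$ proves both bounds. ∎
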